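\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tA}{\widetilde{\mathsf{A}}}
\newcommand{\tB}{\widetilde{\mathsf{B}}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\tw}{\widetilde{\omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sdet}{Sdet}

\title{Duality of supermatrix models with external source\\
for all $\beta>0$ and polynomial potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

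\begin{document}
\maketitle

\begin{abstract}
We consider the supermatrix model with an external source for any Dyson
index $\beta>0$ and any polynomial potential of degree $d+1\ge2$. The model
is defined on convergent contours by a row-by-row recursion. It gives the
usual $\beta$-ensemble when there is no fermionic block and, on disjoint
contours, the Hermitian supermatrix eigenvalue integral when $\beta=2$. We
prove that the $(p|q)$-point characteristic polynomial average in size
$(N|M)$ equals a dual integral of index $4/\beta$ and size
$(p+(d-1)M\,|\,q+(d-1)N)$, up to explicit exponential factors and a nonzero
constant. In the dual integral each source eigenvalue couples to a block of
$d-1$ eigenvalues. To our knowledge, earlier dualities with a source require
either $\beta=2$ or a Gaussian or Laguerre weight.
\end{abstract}

\tableofcontents

\section{Introduction}

A matrix integral is a field theory in zero dimensions, and its correlation
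functions are generated by a source term. For a Hermitian matrix of size $N$
with potential $W$, the generating function is
\begin{equation}
 \cZ_N(A)=\int dX\,e^{-\Tr W(X)+\Tr XA}.
\end{equation}
A second way to probe the model is to insert characteristic polynomials
$\det(\lambda-X)$. Br\'ezin and Hikami found that the two probes can be
exchanged in the Gaussian model \cite{BH}. The average of $p$ characteristic
polynomials in size $N$ equals an average of $N$ characteristic polynomials
in size $p$, with the roles of $A$ and $\lambda$ reversed.

This duality has been extended in two directions. The first keeps a
classical weight and changes the symmetry. It covers the Gaussian and
Laguerre $\beta$-ensembles with a source \cite{Des,For13} and the Gaussian
supermatrix model \cite{DE}. Ratios in the classical $\beta$-ensembles are
treated in \cite{DL}, and \cite{For25} is a recent review.

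The second direction keeps $\beta=2$ and changes the potential. The result
closest to ours is Kimura's \cite{Kim}, which extends \cite{Kim0}; see
\cite{GM} for two-matrix models. For the $\mathrm U(N|M)$ model with a general
potential, Kimura writes the $(p|q)$-point average as a determinant and
deduces that source and characteristic polynomial are Fourier transforms of
each other. His argument rests on the Harish-Chandra--Itzykson--Zuber and
Cauchy determinants, and he leaves the other symmetry classes as a problem.

In this paper we treat all $\beta>0$ together with all polynomial potentials
of degree $d+1\ge2$. In Sec.~\ref{sec:model} we define the model by
integrating one row at a time along contours on which the weights decay. For
$M=0$ this is the standard $\beta$-ensemble with a source. For $\beta=2$ and
disjoint contours it is the eigenvalue integral of \cite{Kim}. In the other
cases the recursion is our definition of the model.

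In Sec.~\ref{sec:duality} we first extend the Fourier relation of \cite{Kim}
to all $\beta$, on disjoint contours. We then prove the main result,
Theorem~\ref{thm}, which takes the place of the determinantal formula. Each
source eigenvalue can be removed, at the cost of an explicit operation on the
arguments of the characteristic polynomials that increases their number by
$d-1$. Removing all of them gives a duality
\begin{equation}\label{map}
 \beta\longrightarrow 4/\beta,\qquad
 (N\,|\,M)\longrightarrow\bigl(p+(d-1)M\ \big|\ q+(d-1)N\bigr).
\end{equation}
It is an identity between convergent integrals at finite size, valid up to a
nonzero constant that we do not evaluate. For $d=1$ the dual size is the
familiar $(p|q)$. In Sec.~\ref{sec:red} we write out the result for real
$\beta$-ensembles, for $\beta=2$, and for the $\beta$-deformed Kontsevich
integral.

The proof uses a confluent version of Dixon's transformation between
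integrals of different dimensions \cite{Dix}. Iterating such transformations
is an established method for Selberg-type integrals \cite{And,Rai,FL,PS}. The
version we need combines two known ideas: twisted period relations
\cite{CM,Ber} and the determinant of a period matrix \cite{Var,Ter}. We prove
it directly, because we need integer exponents and closed cycles as well.

\section{$\beta$-deformed supermatrix model with external source}
\label{sec:model}

Put $\theta=\beta/2$. For tuples $x,y$ we write
\[
 \Delta(x)=\prod_{i<j}(x_i-x_j),\quad
 \Pi(x,y)=\prod_{i,j}(x_i-y_j),\quad
 \Sigma x=\sum_ix_i,\quad W(x)=\sum_iW(x_i).
\]
The sign $\doteq$ means equality up to a nonzero factor that is independent
of the eigenvalues, the sources and the arguments of the characteristic
polynomials. The factor may depend on $\theta$, on $W$, on the numbers of
variables, and on discrete choices of contours, branches and connected
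components.

Let $W$ be a complex polynomial of degree $d+1\ge2$. Its leading term is
positive along $d+1$ directions, which we call \emph{$W$-directions}. They
alternate with the $(-W)$-directions. A \emph{$W$-contour} is an oriented
curve made of two half-lines that have a common origin and point in different
$W$-directions. For example, $\R$ is a $W$-contour if $W$ has even degree and
positive leading coefficient. We fix a $W$-contour $\gamma$ for the bosonic
eigenvalues $x_1,\dots,x_N$ and a $(-W)$-contour $\gamma'$ for the fermionic
eigenvalues $y_1,\dots,y_M$. We assume that $\gamma\cap\gamma'$ is finite.
For $d\ge2$ the two contours can be chosen disjoint.

\subsection*{Integration over one row}

All our integrals are built from one operator. Let $\kappa>0$ and $c\in\C$.
Let $f(x;y)$ depend on $n+k$ \emph{active} variables $x$ and $m$
\emph{spectators} $y$. Given paths $\Gamma_1,\dots,\Gamma_{n+k}$, define a
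function of $u=(u_1,\dots,u_n)$ and $y$ by
\begin{equation}\label{R}
 (\sR^\kappa_cf)(u;y)=\Delta(u)^{1-2\kappa}\,\Pi(u,y)
 \int_{\Gamma_1\times\dots\times\Gamma_{n+k}}\!\!dx\,
 \frac{\Delta(x)\,\Pi(x,u)^{\kappa-1}}{\Pi(x,y)}\,
 e^{c(\Sigma x-\Sigma u)}\,\cD f ,
\end{equation}
where
\begin{gather}
 \cD f=\frac1{\Delta(y)}\Bigl[\,\prod_{j=1}^m
 \bigl(\varphi(y_j)-\kappa\partial_{y_j}-\partial_{t_j}\bigr)\,
 \Delta(t)f(x;y)\Bigr]_{t=y},\label{D}\\
 \varphi(t)=c+\sum_i\frac1{t-x_i}+\sum_i\frac{\kappa-1}{t-u_i}.\notag
\end{gather}
The factors in \eqref{D} commute, and $\cD=1$ when $m=0$. We call $k$ the
\emph{block size}. In a \emph{row step} on a contour, $k=1$, the $u_i$ are
distinct ordered points of the contour, and the $\Gamma_i$ are the $n+1$ arcs
into which they cut it. The powers are then taken continuous on the set of
interlacing configurations.

On product functions the derivatives in $\cD$ can be replaced by residues. For
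a weight $\omega$ and a list of paths, put
\begin{equation}\label{I}
 I[\omega]=\int_{\Gamma_1\times\Gamma_2\times\cdots}\!\!dX\,\Delta(X)\prod_i\omega(X_i)
 =\pm\det_{i,l}\int_{\Gamma_i}t^{l-1}\omega(t)\,dt .
\end{equation}

\begin{lemma}\label{res}
Let the $y_j$ be distinct, different from the $u_i$ and off the paths. Let
$f=\prod_iG(x_i)\prod_jG(y_j)^{-1/\kappa}$, where $G$ is holomorphic and
nonzero near each $y_j$. Put
$\omega(t)=e^{ct}G(t)\,\Pi(t,u)^{\kappa-1}\Pi(t,y)^{-2}$, and assume that its
moments on the paths converge absolutely. Then
\begin{equation}\label{resf}
 \sR^\kappa_cf=\pm(2\pi i)^{-m}\Delta(u)^{1-2\kappa}\Delta(y)^3\,
 \Pi(y,u)^{2-\kappa}e^{-c(\Sigma u+\Sigma y)}
 \prod_jG(y_j)^{-1-1/\kappa}\;I[\omega].
\end{equation}
Here $I[\omega]$ is taken over $\Gamma_1,\dots,\Gamma_{n+k}$ and small circles
around $y_1,\dots,y_m$. The branches at $y_j$ are those used on the circles.
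\end{lemma}

\begin{proof}
Write $X=(x,t)$, with $t_j$ on the circles. Put
$H(t)=e^{ct}G(t)\Pi(t,u)^{\kappa-1}\Pi(t,x)$ and $\eta_j=H'(y_j)/H(y_j)$, and
let $K$ be the matrix
\[
 K_{jj}=\eta_j-\sum_{l\ne j}\frac1{y_j-y_l},\qquad
 K_{jl}=\frac1{y_j-y_l}\quad(l\ne j).
\]
With $L_l(t)=\prod_{j\ne l}(t-y_j)$ we have
$\Delta(t)/\Delta(y)=\det[L_l(t_j)/L_j(y_j)]$ and
$\prod_jL_j(y_j)=\pm\Delta(y)^2$. The residue of $L_l(t)H(t)\Pi(t,y)^{-2}$ at
$y_j$ is $K_{jl}H(y_j)/L_j(y_j)$. Hence
\[
 \oint dt\,\Delta(t)\prod_jH(t_j)\Pi(t_j,y)^{-2}
 =\pm(2\pi i)^m\Delta(y)^{-3}\det K\prod_jH(y_j).
\]
On the other hand $(\varphi(y_j)-\kappa\partial_{y_j})f=\eta_jf$, so
\[
 \cD f/f=\det\bigl[(\eta_jL_l(y_j)-L_l'(y_j))/L_j(y_j)\bigr]=\det K^{T}.
\]
Substituting these two formulas in \eqref{I} and \eqref{R} gives \eqref{resf}.
\end{proof}

The lemma explains the definition \eqref{R}. Add a bosonic row and column,
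with corner entry $s$, to a diagonal supermatrix with eigenvalues $z=(u,y)$.
This multiplies its characteristic superdeterminant by the Schur complement
\begin{equation}\label{schur}
 t-s-\sum_i\frac{w_i}{t-u_i}-\sum_j\frac{w_j'}{t-y_j}=\frac{\Pi(t,X)}{\Pi(t,z)},
\end{equation}
where $w_i$ and $w'_j$ are the squared norms of the even and odd entries of
the row. The Jacobian of $X\mapsto(s,w,w')$ is $\pm\Delta(X)/\Delta(z)$. For
$k=1$ the measure in \eqref{resf}, apart from the factors $G$, therefore
becomes
\[
 e^{cs}ds\,\prod_iw_i^{\kappa-1}dw_i\,\prod_jw_j'^{-2}dw_j' .
\]
For $\kappa=\frac12,1,2$, the measure $w^{\kappa-1}dw$ is that of a real,
complex or quaternionic entry. The residue against $w'^{-2}dw'$ is the Berezin
integral over a pair of Grassmann variables. So $\kappa=1$ gives the rule for
unitary supermatrices, and $\kappa=\frac12,2$ give the rules for the two kinds
of rows of an orthosymplectic one. Related recursions appear in
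\cite{GK,FR,For13}. We use this interpretation only as motivation.

Call a measurable function \emph{rapidly decreasing} in some of its variables
if it decays in them faster than every exponential, locally uniformly in the
others.

\begin{lemma}\label{conv}
Let $f$ be rapidly decreasing in the active variables and holomorphic in the
spectators, which are distinct and off the contour. Then a row step converges
absolutely, and the result has the same properties. Each exponentially
weighted supremum of the result is bounded by a constant times such a supremum
of $f$.

Suppose instead that the spectators range over a strip around a disjoint
contour, and that $f$ is symmetric and holomorphic in them and rapidly
decreasing in all variables. Then these properties are preserved on any
narrower strip.
\end{lemma}

\begin{proof}
On $\R$, formula \eqref{schur} with $m=0$ turns
$|\Delta(u)^{1-2\kappa}\Delta(x)\Pi(x,u)^{\kappa-1}|\,dx$ into
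$ds\prod_i w_i^{\kappa-1}dw_i$, where $w_i>0$ and
$\sum x_i^2=\sum u_i^2+s^2+2\sum w_i$. So the set $\max|x_i|\le L$ has mass
$O(L^{1+2n\kappa})$ for $L\ge1$, uniformly in $u$. The same bound holds on any
contour, because the arclength parametrization is bi-Lipschitz. Interlacing
gives $\max|u_i|\le C(1+\max|x_i|)$. The other factors in \eqref{R} grow at
most exponentially, and Cauchy's estimates control the derivatives of $f$.
This proves the first part. In the second case $\Delta(y)\cD f$ is holomorphic
and antisymmetric in $y$. It is therefore divisible by $\Delta(y)$, and
Cauchy's estimates bound the quotient on a narrower strip.
\end{proof}

\subsection*{The model}

Let $\sA_a=\sR^\theta_a$ be the row step on $\gamma$ with $x$ active. Let
$\sB_b=\sR^{1/\theta}_{-b/\theta}$ be the row step on $\gamma'$ with $y$
active and $x$ as spectators. For sources $a\in\C^N$ and $b\in\C^M$ define
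\begin{equation}\label{F}
 \cF_{a,b}=\sA_{a_1}\cdots\sA_{a_N}\sB_{b_1}\cdots\sB_{b_M},\qquad
 \cZ_{N,M}(a,b)=\cF_{a,b}\,e^{-W(x)+W(y)/\theta}.
\end{equation}
The $\sB$-steps produce a function of distinct $x_i\in\gamma\setminus\gamma'$,
so it is defined almost everywhere on $\gamma^N$. When the contours cross, the
convergence of the $\sA$-steps is part of Theorem~\ref{thm}.

Two specializations identify \eqref{F} with known models. For $M=0$ and
$\gamma=\R$,
\begin{equation}\label{bessel}
 \cF_af\doteq\int_{\R^N}dx\,|\Delta(x)|^\beta\,\mathcal B_a(x)f(x)
\end{equation}
for symmetric $f$. Here $\mathcal B_a$ is the multivariate Bessel function,
which for $\beta=1,2,4$ is the group average of $e^{\Tr UXU^{-1}A}$. Indeed,
\eqref{bessel} is a restatement of the known formula \cite{OO,GK}
\[
 \mathcal B_a(x)\doteq|\Delta(x)|^{1-2\theta}\!\int
 \prod_{l=1}^{N-1}|\Delta(x^l)|^{2-2\theta}|\Pi(x^{l+1},x^l)|^{\theta-1}dx^l
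 \prod_{l=1}^Ne^{a_l(\Sigma x^l-\Sigma x^{l-1})},
\]
where the tuples $x^l\in\R^l$ interlace and $x^N=x$.

For $\beta=2$, put $\Delta(x;y)=\Delta(x)\Delta(y)/\Pi(x,y)$. At $\kappa=1$
the definition \eqref{R} reads
\begin{equation}\label{k1}
 \Delta(u;y)\,\sR^1_cf=\prod_j(c-\partial_{y_j})
 \int dx\,e^{c(\Sigma x-\Sigma u)}\Delta(x;y)f .
\end{equation}
Let $\gamma\cap\gamma'=\emptyset$. Let $f$ be symmetric in $x$ and in $y$,
holomorphic in $x$ in a strip around $\gamma$, and rapidly decreasing. The
intermediate integrals in \eqref{F} are evaluated by
\[
 \int_{u\text{ interlacing }x}\!\!du\;e^{c_{n+1}(\Sigma x-\Sigma u)}
 \det_{i,j\le n}e^{c_iu_j}
 =\pm\frac{\det_{i,j\le n+1}e^{c_ix_j}}{\prod_{i\le n}(c_i-c_{n+1})}.
\]
Integration by parts turns the remaining operator
$\prod_{i,j}(-b_j-\partial_{x_i})$ into $\Pi(a,b)$. We obtain
\begin{equation}\label{kim}
 \cF_{a,b}f\doteq\frac1{\Delta(a;b)}\int_{\gamma^N\times\gamma'^M}\!\!dx\,dy\;
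 e^{\sum a_ix_i-\sum b_jy_j}\,\Delta(x;y)f .
\end{equation}
This is the eigenvalue integral of \cite{Kim}, with $\hbar$ absorbed in $W$.

\section{Characteristic polynomial average and duality}\label{sec:duality}

For $\lambda=(\lambda_1,\dots,\lambda_p)$ and $\mu=(\mu_1,\dots,\mu_q)$ define
\begin{gather}
 \Omega_{N,M;p,q}=e^{-W(x)+W(y)/\theta-W(\lambda)/\theta+W(\mu)}\,
 \frac{\Pi(\lambda,x)}{\Pi(\lambda,y)^{1/\theta}}\,
 \frac{\Pi(\mu,y)}{\Pi(\mu,x)^{\theta}},\label{Om}\\
 \Phi_{N,M;p,q}(a,b;\lambda,\mu)=\cF_{a,b}\,\Omega_{N,M;p,q}.\label{Phi}
\end{gather}
The two ratios in \eqref{Om} are the usual $\beta$-deformations of the
superdeterminant and its inverse \cite{HL,DL}. At $\beta=2$, $\Phi$ is the
weighted average denoted by the same letter in \cite{Kim}.

The \emph{domain} of $\Phi$ is given by $\lambda_l\notin\gamma'$ and
$\mu_l\notin\gamma$. The first condition is dropped if $M=0$, and the second
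if $N=0$. We fix a continuous branch of $\log(\mu-x)$ for $x\in\gamma$ and
$\mu$ on either side of $\gamma$, and likewise of $\log(\lambda-y)$.

Up to a constant, $\Omega$ is invariant under each of the substitutions
\begin{align}
 (\theta,W;\,x,y;\,\lambda,\mu)&\longmapsto(1/\theta,\ W/\theta;\ \lambda,\mu;\ x,y),
 \label{sym1}\\
 (\theta,W;\,x,y;\,\lambda,\mu)&\longmapsto(1/\theta,\,-W/\theta;\ y,x;\ \mu,\lambda).
 \label{sym2}
\end{align}
Let $\cF'$ and $\Phi'$ refer to the model with index $4/\beta$ and potential
$W/\theta$. Suppose that $\gamma\cap\gamma'=\emptyset$, and take $\lambda$ on
$\gamma$ and $\mu$ on $\gamma'$. By Lemma~\ref{conv} and Fubini's theorem, the
steps acting on $(x,y)$ commute with those acting on $(\lambda,\mu)$. So
\eqref{sym1} gives
\begin{equation}\label{FT}
 \cF'_{a',b'}\,\Phi_{N,M;p,q}(a,b;\,\cdot\,)\doteq
 \cF_{a,b}\,\Phi'_{p,q;N,M}(a',b';\,\cdot\,).
\end{equation}
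This is the Fourier duality of \cite{Kim}, now for all $\beta$. It uses only
the symmetry of the integrand. The determinantal formula of \cite{Kim} says
more: at $\beta=2$ both sides of \eqref{FT} are a rational multiple of the
partition function $\cZ_{N+p,M+q}$, with no insertions. We now derive a
statement of this kind for every $\beta$. The contours need no longer be
disjoint.

\subsection*{A confluent Dixon transformation}

Let $z_1,\dots,z_r$ be distinct points and $\alpha_1,\dots,\alpha_r$ real
numbers. Put $V(t)=W(t)-ct$, $h=d+r$, and
\[
 \omega(t)=e^{-V(t)}\prod_s(t-z_s)^{\alpha_s-1},\qquad
 \tw(t)=e^{V(t)}\prod_s(t-z_s)^{-\alpha_s}.
\]
An \emph{$\omega$-cycle} is a piecewise smooth path, with a branch of $\omega$
on it, that avoids the $z_s$ except at its ends. It must be of one of two
kinds:
\begin{itemize}
\item a small circle around a point $z_s$ with $\alpha_s\in\mathbb Z$;
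\item a path each of whose ends is either a point $z_s$ with $\alpha_s>0$, or
a half-line in a direction where the leading term of $V$ has positive real
part.
\end{itemize}
An \emph{$\tw$-cycle} is defined in the same way, with $(V,\alpha_s)$ replaced
by $(-V,1-\alpha_s)$. Finally, put
\begin{equation}
 \eps(c)=\exp\sum_{W'(\xi)=c}\bigl(c\xi-W(\xi)\bigr),
\end{equation}
where the $d$ roots are counted with multiplicity. Then
$(\log\eps)'=\sum\xi$. Thus $\eps(c)=e^{c^2/2}$ for $W=t^2/2$, and $\log\eps$
is affine in $c$ for $d\ge2$.

\begin{lemma}\label{dixon}
Let $\Gamma_1,\dots,\Gamma_n$ be $\omega$-cycles and
$\tG_1,\dots,\tG_{h-n}$ be $\tw$-cycles. Assume:
\begin{enumerate}
\item[(a)] every $\Gamma_i$ is disjoint from every $\tG_j$, ends included;
\item[(b)] for each $j$, some $\omega$-cycle $\Gamma'_j$ meets
$\bigcup_l\tG_l$ only in one transversal crossing of $\tG_j$;
\item[(c)] for each $i$, some $\tw$-cycle meets $\bigcup_l\Gamma_l$ only in
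one transversal crossing of $\Gamma_i$.
\end{enumerate}
Let $z$ vary in a small neighbourhood, with the cycles following it, and let
$c$ vary in $\C$. Then the integrals \eqref{I} over the two families satisfy
\begin{equation}\label{dixonf}
 I[\omega]\doteq E\cdot I[\tw],\qquad
 E=\eps(c)\,e^{-V(z)}\prod_{s<s'}(z_s-z_{s'})^{\alpha_s+\alpha_{s'}-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a pairing of cycles.} Put $D(t)=\prod_s(t-z_s)$, $U=D\omega$
and $S=-U'/\omega$. Then $S$ is a polynomial of degree $h$, and its leading
coefficient $g$ is that of $V'$. Consider the polynomial
\[
 Q(x,y)=\frac{S(x)-S(y)}{x-y}+\frac{D(x)-D(y)-(x-y)D'(y)}{(x-y)^2}
 =\sum_{k,l=0}^{h-1}Q_{kl}\,x^ky^l .
\]
We have $Q_{kl}=0$ for $k+l>h-1$ and $Q_{kl}=g$ for $k+l=h-1$. From
$(D\omega)'=-S\omega$ and $(D\tw)'=(S+D')\tw$ we get
\[
 Q(x,y)\,\omega(x)\tw(y)
 =-\partial_x\frac{D(x)\omega(x)\tw(y)}{x-y}
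  -\partial_y\frac{D(y)\omega(x)\tw(y)}{x-y}.
\]
Integrate $y$ over an $\tw$-cycle $\tG$, with $x\notin\tG$. The last term
drops out, and so
\[
 \omega(x)\int_{\tG}Q(x,y)\tw(y)\,dy
 =-\partial_x\Bigl[U(x)\int_{\tG}\frac{\tw(y)\,dy}{x-y}\Bigr].
\]
The bracket vanishes at those ends of an $\omega$-cycle $\Gamma$ that are not
on $\tG$. By the Sokhotski--Plemelj formula it jumps by $\pm2\pi i\,U\tw$
across $\tG$. The product $U\tw$ is a ratio of two branches of the same
function, so it is a nonzero constant. Hence the pairing
$\langle\Gamma,\tG\rangle=\int_\Gamma\int_{\tG}Q\,\omega\,\tw$ vanishes for
disjoint cycles. For cycles that meet in a single crossing it is a nonzero
constant, independent of $z$ and $c$.

\emph{Step 2: complementary minors.} Let $P$ be the $h\times h$ matrix whose
rows are the moments $\int t^k\omega$, $0\le k<h$, over
$\Gamma_1,\dots,\Gamma_n,\Gamma'_1,\dots,\Gamma'_{h-n}$. Let $\widetilde P$
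be the $(h-n)\times h$ matrix of moments of $\tw$ over the $\tG_j$. Let $1_n$
consist of the first $n$ columns of the $h\times h$ identity matrix. Step~1,
with (a) and (b), gives
\[
 P\,\bigl(1_n\ \big|\ Q\widetilde P^{T}\bigr)=
 \begin{pmatrix}P_0&0\\ *&J\end{pmatrix},
\]
where $\det P_0=\pm I[\omega]$ and $J$ is a constant invertible diagonal
matrix. Because $Q$ is antitriangular, the last $h-n$ rows of
$Q\widetilde P^T$ have determinant $\pm g^{h-n}I[\tw]$. Therefore
\[
 I[\omega]\,\det J=\pm g^{h-n}\,I[\tw]\,\det P .
\]
Moreover $\det P\ne0$. Indeed, a linear relation between the rows of $P$ gives
a combination of cycles that pairs to zero with every $\tw$-cycle. Pairing
with $\tG_j$ shows that $\Gamma'_j$ does not occur in it. Pairing with the
cycles in (c) then shows that no $\Gamma_i$ occurs.

\emph{Step 3: the determinant.} Replace the integrands $t^k\omega$ by
\[
 e_s=\frac U{t-z_s}\quad(1\le s\le r),\qquad f_k=t^kU\quad(0\le k<d).
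\]
This multiplies $\det P$ by $\pm\Delta(z)$. After integration over any
$\omega$-cycle, the following relations hold, with $s'\neq s$:
\begin{align*}
 \partial_{z_s}e_{s'}&=\alpha_s\,\frac{e_{s'}-e_s}{z_s-z_{s'}},\qquad\qquad
 \partial_{z_s}f_k=-\alpha_s\Bigl(z_s^ke_s+\sum_{l<k}z_s^{k-1-l}f_l\Bigr),\\
 \partial_{z_s}e_s&=-V'(z_s)\,e_s-\frac{V'(t)-V'(z_s)}{t-z_s}\,U
 +\sum_{s'\ne s}\alpha_{s'}\frac{e_s-e_{s'}}{z_s-z_{s'}} .
\end{align*}
In the last one we have added the total derivative $\partial_te_s$. The
relations follow by direct differentiation for circles, and for paths whose
exponents at the ends are large. Both sides are analytic in those exponents
for $\operatorname{Re}\alpha_s>0$, so the relations hold for all
$\omega$-cycles.

The derivative $\partial_c$ is multiplication by $t$. We have
$te_s=z_se_s+f_0$, and $tf_k=f_{k+1}$ for $k<d-1$. Since
$U'=-V'U+\sum_s\alpha_se_s$ integrates to zero, $tf_{d-1}$ can be replaced by
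$(\sum\xi)f_{d-1}$ plus a combination of the other basis elements. Taking
traces, we find that $\ell=\log(\Delta(z)\det P)$ satisfies
\[
 \partial_{z_s}\ell=-V'(z_s)+\sum_{s'\ne s}\frac{\alpha_s+\alpha_{s'}}{z_s-z_{s'}},
 \qquad \partial_c\ell=\Sigma z+\sum_{W'(\xi)=c}\xi .
\]
Hence $\det P\doteq E$.
\end{proof}

\subsection*{Removing one source}

The dual steps are the operators \eqref{R} with block size $k=d-1$:
\begin{equation}
 \begin{aligned}
 \tA_a&=\sR^\theta_{-a} &&(\mu\text{ active},\ \lambda\text{ spectators}),\\
 \tB_b&=\sR^{1/\theta}_{b/\theta} &&(\lambda\text{ active},\ \mu\text{ spectators}).
 \end{aligned}
\end{equation}
For $\tA_a$, the points $\mu_1,\dots,\mu_q$ play the role of $u$, and we use
the following $q+d-1$ paths:
\begin{itemize}
\item for each $l$, a path from $\mu_l$ to infinity that ends along a
half-line in a $(-W)$-direction;
\item for each of the $d-1$ $W$-directions $\rho$ not used by $\gamma$, the
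boundary $\sigma_\rho$ of the region $|t|>L$,
$|\arg t-\rho|<\frac{3\pi}{4(d+1)}$.
\end{itemize}
The paths are to be simple and pairwise disjoint, and they must avoid $\gamma$
and the $\lambda_l$. Such paths exist for large $L$, because each side of
$\gamma$ contains a $(-W)$-direction. They stay at a positive distance from
$\gamma$, and $e^{W}$ decays along them. The paths for $\tB_b$ are defined in
the same way, with $(W,\gamma,\mu,\lambda)$ replaced by
$(-W,\gamma',\lambda,\mu)$.

In each connected component of the domain we choose a base point whose
coordinates are distinct and off $\gamma\cup\gamma'$, together with paths and
branches. A dual step is the integral \eqref{R} near that point, continued
analytically in $(\lambda,\mu)$. We shall see that, on our functions, the
continuation is single valued and other choices change it only by a constant
factor.

\begin{proposition}\label{step}
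Let $u_1,\dots,u_n$ be distinct ordered points of $\gamma$. Let
$y_1,\dots,y_m$ be distinct points off $\gamma$ and different from the
$\lambda_l$. Then, for $a\in\C$ and $(\lambda,\mu)$ near a base point,
\begin{equation}\label{stepf}
 \sA_a\,\Omega_{n+1,m;p,q}\doteq\eps(a)\,\tA_a\,\Omega_{n,m;p,q+d-1}.
\end{equation}
Both sides are evaluated at $(u,y;\lambda,\mu)$, with the same branch of
$\Pi(\lambda,y)^{-1/\theta}$. On the left, the $y_j$ are the spectators. The
constant is independent of $a,u,y,\lambda,\mu$.
\end{proposition}

\begin{proof}
Assume first that no $y_j$ lies on a dual path. Apply Lemma~\ref{res} with
$\kappa=\theta$ to both sides. On the left take $c=a$ and
$G(t)=e^{-W(t)}\Pi(t,\mu)^{-\theta}\Pi(t,\lambda)$. On the right take $c=-a$
and $G(t)=e^{W(t)}\Pi(t,u)^{-\theta}\Pi(t,y)$. With $V(t)=W(t)-at$, the two
weights are
\begin{align*}
 \omega&=e^{-V(t)}\,\Pi(t,u)^{\theta-1}\,\Pi(t,y)^{-2}\,\Pi(t,\mu)^{-\theta}\,\Pi(t,\lambda),\\
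 \tw&=e^{V(t)}\,\Pi(t,u)^{-\theta}\,\Pi(t,y)\,\Pi(t,\mu)^{\theta-1}\,\Pi(t,\lambda)^{-2}.
\end{align*}
These are the weights of Lemma~\ref{dixon} for $z=(u,y,\mu,\lambda)$ and
\begin{equation}\label{al}
 \alpha_u=\theta,\qquad\alpha_y=-1,\qquad\alpha_\mu=1-\theta,\qquad\alpha_\lambda=2 .
\end{equation}
Put $T=e^{(W(y)-W(\lambda))/\theta}\,\Pi(\lambda,y)^{-1-1/\theta}$. Formula
\eqref{resf} gives
\begin{align}
 \sA_a\Omega&\doteq T\,\Delta(u)^{1-2\theta}\Delta(y)^3\,\Pi(y,u)^{2-\theta}
 \Pi(y,\mu)^{1+\theta}\,e^{V(y)+W(\mu)-a\Sigma u}\,I[\omega],\label{lhs}\\
 \tA_a\Omega&\doteq T\,\Delta(\mu)^{1-2\theta}\Delta(\lambda)^3\,
 \Pi(\lambda,\mu)^{2-\theta}\Pi(\lambda,u)^{1+\theta}\,
 e^{-V(\lambda)-W(u)+a\Sigma\mu}\,I[\tw].\label{rhs}
\end{align}
The first integral has $n+1$ arcs and $m$ circles. The second has $q+d-1$
paths and $p$ circles. The total is $h=d+n+m+q+p$, as required.

Condition (a) holds by construction. The complement of the $\tw$-cycles
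consists of the discs around the $\lambda_l$, the regions enclosed by the
$\sigma_\rho$, and one connected region containing $\gamma$. Each of these
contains an allowed end of an $\omega$-cycle, namely a point $\lambda_l$ or a
half-line in a $W$-direction. So a short arc across any $\tG_j$ can be
extended on both sides to an $\omega$-cycle with no further crossing. This is
(b). Likewise, each component of the complement of the $\omega$-cycles
contains a point $y_j$ or a half-line in a $(-W)$-direction, which gives (c).

By \eqref{al}, the factor $E$ in \eqref{dixonf} is
\[
 \eps(a)\,e^{-V(z)}\,
 \frac{\Delta(\mu)^{1-2\theta}\Delta(\lambda)^3\,\Pi(\lambda,\mu)^{2-\theta}\,
 \Pi(\lambda,u)^{1+\theta}}
 {\Delta(u)^{1-2\theta}\Delta(y)^3\,\Pi(y,u)^{2-\theta}\,\Pi(y,\mu)^{1+\theta}}
\]
up to a constant. The pairs $(u,\mu)$ and $(y,\lambda)$ have exponent zero.
This is $\eps(a)$ times the prefactor in \eqref{rhs} divided by the prefactor
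in \eqref{lhs}. So \eqref{stepf} holds locally. The ordered tuples $u$ form a
connected set, and hence the constant does not depend on $u$.

It remains to vary $y$. After division by $T$, the right side of
\eqref{stepf} is a polynomial in $y$, and the left side is holomorphic for
distinct $y_j\notin\gamma$. So the identity holds, with one constant, as long
as each $y_j$ stays on its side of $\gamma$. To continue \eqref{lhs} while
$y_j$ crosses an arc of $\gamma$, push the arc ahead of $y_j$. The pushed arc
differs from the original one by the circle around $y_j$. That circle is
already one of the cycles, so the determinant \eqref{I} is unchanged. The
constant in \eqref{resf} is also the same on both sides. Thus the left side
continues analytically across $\gamma$, and the constant in \eqref{stepf} does
not depend on $y$.
\end{proof}

\subsection*{The duality}

We can now remove the sources one after another.

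\begin{theorem}\label{thm}
Let $\beta=2\theta>0$, and let $W$ be a polynomial of degree $d+1\ge2$. Let
$\gamma$ be a $W$-contour and $\gamma'$ a $(-W)$-contour, with
$\gamma\cap\gamma'$ finite. For all $N,M,p,q\ge0$, $a\in\C^N$ and $b\in\C^M$,
the iterated integral \eqref{Phi} converges and is holomorphic in
$(\lambda,\mu)$ on its domain. On each component of the domain,
\begin{align}
 \Phi_{N,0;p,q}&\doteq\eps(a_N)\;\tA_{a_N}\Phi_{N-1,0;\,p,\,q+d-1}
 &&(N\ge1),\label{recA}\\
 \Phi_{N,M;p,q}&\doteq\eps(b_M)^{-1/\theta}\;\tB_{b_M}\Phi_{N,M-1;\,p+d-1,\,q}
 &&(M\ge1),\label{recB}
\end{align}
where the functions on the right carry the remaining sources. Consequently
\begin{equation}\label{main}
 \Phi_{N,M;p,q}(a,b;\lambda,\mu)\doteq
 \frac{\prod_{i}\eps(a_i)}{\prod_{j}\eps(b_j)^{1/\theta}}\;
 \tB_{b_M}\cdots\tB_{b_1}\,\tA_{a_N}\cdots\tA_{a_1}\,
 e^{-W(\lambda')/\theta+W(\mu')},
\end{equation}
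where $\lambda'$ has $p+(d-1)M$ entries and $\mu'$ has $q+(d-1)N$ entries.
The constants are nonzero and independent of $a,b,\lambda,\mu$.
\end{theorem}

\begin{proof}
For $M=0$, convergence and holomorphy follow from Lemma~\ref{conv}. Apply
$\sA_{a_1}\cdots\sA_{a_{N-1}}$ to \eqref{stepf}, with $n=N-1$, $m=0$ and
$a=a_N$. The dual variables $\mu'$ stay at a positive distance from $\gamma$.
So $\Omega$ and its $\lambda$-derivatives are bounded by
$|e^{-W(u)+W(\mu')}|$ times a polynomial in the $|u_i|$ and $|\mu'_l|$, locally
uniformly in $\lambda$. By Lemma~\ref{conv} and Fubini's theorem, $\tA_{a_N}$
commutes with the row steps. This proves \eqref{recA} near the base point. Its
left side is holomorphic on the whole component, so it is the analytic
continuation of the right side.

For general $M$, put
$F_{M;p}=\sB_{b_1}\cdots\sB_{b_M}\Omega_{N,M;p,q}$. By Lemma~\ref{conv} this
is defined for distinct $x_i\in\gamma\setminus\gamma'$ and is holomorphic in
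$(\lambda,\mu)$. Apply the substitution \eqref{sym2} to
Proposition~\ref{step}, exchanging $\gamma$ with $\gamma'$ and replacing $a$
by $-b/\theta$. It turns $\sA_a$, $\tA_a$ and $\eps(a)$ into $\sB_b$, $\tB_b$
and $\eps(b)^{-1/\theta}$. The argument just given then yields, near the base
point,
\begin{equation}\label{recF}
 F_{M;p}\doteq\eps(b_M)^{-1/\theta}\,\tB_{b_M}F_{M-1;p+d-1}.
\end{equation}
The constant is independent of $x$. For each $x$, the integral converges
absolutely, also after differentiation of $F_{M-1;p+d-1}$ in $\mu$.

We claim that
\begin{equation}\label{poly}
 F_{M;p}=e^{-W(x)}\,\Pi(\mu,x)^{-\theta-M}\sum_{\nu}c_\nu(\lambda,\mu)\,x^\nu,
\end{equation}
with finitely many monomials $x^\nu$ and holomorphic coefficients. This is
clear for $M=0$. Assume it for $M-1$ and all $p$. By Lagrange interpolation
the $c_\nu$ are linear combinations of finitely many values of
$F_{M-1;p+d-1}$, with coefficients that are holomorphic in $\mu$ and
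independent of $\lambda$. So $\tB_{b_M}$ can be applied term by term. It has
order at most one in each $\mu_l$, and its kernel does not involve $x$. Hence
\eqref{recF} gives \eqref{poly} near the base point. The interpolation
identities that express polynomiality in $x$ are holomorphic in
$(\lambda,\mu)$, so they persist on the component. This proves the claim.

By \eqref{poly}, $F_{M;p}$ is rapidly decreasing on $\gamma^N$. Thus
$\Phi_{N,M;p,q}=\sA_{a_1}\cdots\sA_{a_N}F_{M;p}$ converges and is holomorphic.
Each term of \eqref{poly} is a function of $(x,\mu)$ times a function of
$(\lambda,\mu)$, so the $\sA$-steps commute with $\tB_{b_M}$. Applying them to
\eqref{recF} gives \eqref{recB}, first near the base point and then by
continuation.

Finally, use \eqref{recB} $M$ times and \eqref{recA} $N$ times. Each dual step
integrates over a connected set, so it involves only one component of the
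domain of the next function, and the constants multiply. The process ends with
$\Phi_{0,0}=e^{-W(\lambda')/\theta+W(\mu')}$.
\end{proof}

The last factor in \eqref{main} is the weight of the model with index
$4/\beta$, potential $W/\theta$ and the size given in \eqref{map}. No
characteristic polynomial is inserted in it. The operators are of the same
family \eqref{R} as those defining the model, with block size $d-1$ in place of
$1$. The variables $(\lambda,\mu)$ are the eigenvalues not yet integrated. On
disjoint contours, applying $\cF'_{a',b'}$ integrates them too. Both sides of
\eqref{FT} then become a partition function with the ordinary sources $a',b'$
and the block sources $a,b$.

\section{Reductions}\label{sec:red}

\subsection*{Real $\beta$-ensembles}

Let $W$ be real, of even degree $d+1$, with positive leading coefficient, and
take $\gamma=\R$. The $d-1$ paths $\sigma_\rho$ lie in the upper and lower
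half-planes; write $\sigma$ for their product. By \eqref{bessel}, the case
$p=q=0$ of \eqref{recA} is
\begin{multline}\label{real}
 \int_{\R^N}dx\,|\Delta(x)|^\beta\,\mathcal B_{a_1,\dots,a_N}(x)\,e^{-W(x)}
 \doteq\eps(a_N)\int_\sigma d\nu\,\Delta(\nu)\,e^{W(\nu)-a_N\Sigma\nu}\\
 \times\int_{\R^{N-1}}du\,|\Delta(u)|^\beta\,
 \mathcal B_{a_1,\dots,a_{N-1}}(u)\,e^{-W(u)}\,\Pi(\nu,u)^{-\beta/2}.
\end{multline}
So one source eigenvalue is a Laplace transform of $d-1$ insertions of
$\det(\nu-X)^{-\beta/2}$, for every $\beta$. For $N=1$ this reflects the
classical fact that the Wronskian of $d-1$ solutions of a linear equation of
order $d$ gives a solution of the adjoint equation. Wronskians of this kind
are used for branes in \cite{CINY}.

\subsection*{Hermitian supermatrices}

Let $\beta=2$ and $\widehat\Phi=\Delta(\lambda;\mu)\Phi$. In \eqref{k1}, an
integral along a path starting at $\mu_l$ is undone by a first-order operator:
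\[
 (a-\partial_\mu)\int_\mu^\infty e^{-a(t-\mu)}f(t)\,dt=f(\mu).
\]
Let $\sigma'$ be the analogue of $\sigma$ for $(-W,\gamma')$. Near a base
point, \eqref{recA} and \eqref{recB} imply
\begin{multline}\label{u1}
 \prod_{l=1}^q(a_N-\partial_{\mu_l})\,\widehat\Phi_{N,0;p,q}(\lambda;\mu)\\
 \doteq\eps(a_N)\prod_{l=1}^p(a_N+\partial_{\lambda_l})
 \int_\sigma d\nu\,e^{-a_N\Sigma\nu}\,
 \widehat\Phi_{N-1,0;p,q+d-1}(\lambda;\mu,\nu),
\end{multline}
\begin{multline}\label{u2}
 \prod_{l=1}^p(b_M+\partial_{\lambda_l})\,\widehat\Phi_{N,M;p,q}(\lambda;\mu)\\
 \doteq\eps(b_M)^{-1}\prod_{l=1}^q(b_M-\partial_{\mu_l})
 \int_{\sigma'}d\nu\,e^{b_M\Sigma\nu}\,
 \widehat\Phi_{N,M-1;p+d-1,q}(\lambda,\nu;\mu).
\end{multline}
The supermatrix $Z'$ that is Fourier conjugate to $(\lambda,\mu)$ has the
eigenvalues $(-\partial_\lambda\,|\,\partial_\mu)$. The ratios of the two
products in \eqref{u1} and \eqref{u2} thus have the symbols $\Sdet(a_N-Z')$
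and $\Sdet(b_M-Z')^{-1}$. So each source becomes a characteristic polynomial
of $Z'$, accompanied by $d-1$ new eigenvalues.

For $W=t^2/2$ there are no new eigenvalues. With $M=q=0$ we get
\[
 \widehat\Phi_{N,0;p,0}\doteq e^{\sum a_i^2/2}
 \prod_{i,l}(a_i+\partial_{\lambda_l})\,
 \Bigl[\Delta(\lambda)\,e^{-\sum\lambda_l^2/2}\Bigr],
\]
which is the Br\'ezin--Hikami duality in operator form. For general $\beta$,
the Gaussian case $p=1$, $M=q=0$ of \eqref{main} is
$e^{\sum a_i^2/2}\prod_i(a_i+\theta\partial_\lambda)\,e^{-\lambda^2/2\theta}$.
This agrees with the multiple Hermite polynomial found in \cite{Des,For13}.

\subsection*{The $\beta$-deformed Kontsevich integral}

For $d=2$ the dual blocks have size one. Take $W=t^3/3$, so that $\eps=1$. Let
$\gamma$ consist of the half-lines from $-1$ in the directions
$e^{\pm2\pi i/3}$, and let $\gamma'=-\gamma$. Let $M=p=0$, and take distinct
ordered points $\mu_l$ on $\gamma'$.

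The proofs of \eqref{stepf} and \eqref{recA} use the dual paths only through
conditions (a)--(c) and their positive distance from $\gamma$. The $q+1$ arcs
into which the $\mu_l$ cut $\gamma'$ have these properties, because each side
of $\gamma'$ contains a $W$-direction. With these arcs the constant is the
same for all ordered tuples $\mu$, since they form a connected set. After the
substitution $\mu=-x'$, the dual step $\tA_a$ is the ordinary row step $\sA_a$,
up to a constant. Applying $q$ further row steps to \eqref{main} gives, for
every $\beta>0$,
\begin{equation}
 \cF_{a'}\cF_a\Bigl[e^{-W(x)-W(x')}\prod_{i=1}^N\prod_{l=1}^q(x_i+x'_l)^{-\beta/2}\Bigr]
 \doteq\cZ_{q+N,0}(a'_1,\dots,a'_q,a_N,\dots,a_1),
\end{equation}
where $\cF_a$ acts on $x$ and $\cF_{a'}$ on $x'$. Here the Fourier transform of
$q$ inverse characteristic polynomials is exactly a set of $q$ further sources.
For $\beta=1,2,4$ the same formula arises formally from the Gaussian integral
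over the off-diagonal block of the Kontsevich matrix.

\section{Discussion}

We have proved a duality between source and characteristic polynomials for all
$\beta>0$ and all polynomial potentials of degree at least two. For general
$\beta$ the eigenvalue integral as a whole has no determinantal form. A single
row step on $\Omega$ is still a minor of a period matrix, and the duality
replaces that minor by the complementary one. The passage from block size $1$
to block size $d-1$ resembles brane creation \cite{HW} and the change of rank
in Kutasov--Schwimmer duality \cite{KS}. These analogies suggested the result
but play no part in the proof.

The result has three limitations. The potential must be a polynomial, since
the dual size depends on its degree, whereas the $\beta=2$ formula of
\cite{Kim} holds formally for any $W$. The constants are shown to be nonzero
but are not computed. For $\beta\ne2$ and $M>0$ the model is the one defined by
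\eqref{F}, with the rows in that order; we have not proved that at $\beta=1,4$
it equals an orthosymplectic Berezin integral over a specified domain.

Logarithmic terms in $W$ would add fixed points $z_s$ to Lemma~\ref{dixon}. It
should therefore be possible to treat chiral and Penner-type models by the
same method, once suitable dual paths are found.

\end{document}
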